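# Cancelling Beats Waiting: The Cost of the Epoch Barrier in Asynchronous Nonconvex SVRG

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous SVRG (ASVRG) ends each epoch by waiting for the updates that are still in flight. We ask whether this wait affects the convergence rate, and show that it does when some training examples take longer to process than others. For $n$ smooth nonconvex components and example-dependent latencies of mean $\tau$, optimally tuned ASVRG has rate $\Theta((n^{2/3}+n^{1/3}\tau^{2/3})/\epsilon)$. If the unfinished updates are instead thrown away, the rate improves to $\Theta((n^{2/3}+\tau)/\epsilon)$. Cancelling therefore extends linear speedup from $\tau\approx n^{1/2}$ to $\tau\approx n^{2/3}$, even when waiting is free and cancelled work is charged. On a two-dimensional example, parameters with which cancelling converges leave the waiting algorithm jumping between two valleys for exponentially many epochs. For arbitrary inconsistent reads with delay at most $\tau$, we show that the rate is $\Theta((n^{2/3}+\sqrt{n\tau})/\epsilon)$ with either barrier. This improves the $O(n^{2/3}\tau^{1/3}/\epsilon)$ bound of Fang and Lin.

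## Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where every $\nabla f_i$ is $L$-Lipschitz and no convexity is assumed. Let $\Delta$ be the gap between the initial value and $\inf f$. We seek a point with $\mathbb E\|\nabla f(x)\|^2\le\epsilon$, and we count component gradients, or Incremental First-order Oracle (IFO) calls.

SVRG (Johnson and Zhang 2013) solves this problem with $O(n+n^{2/3}L\Delta/\epsilon)$ calls (Reddi et al. 2016; Allen-Zhu and Hazan 2016). Fang and Lin (2017) run its inner loop asynchronously. They retain the factor $n^{2/3}$, which is what *linear speedup* means here, for delays $\tau\le n^{1/3}$. For general $\tau$ they obtain the factor $n^{2/3}\tau^{1/3}$.

Their algorithm has a barrier: all threads finish their updates before the next snapshot is taken. They regard its running time as negligible, and their analysis benefits from it, because it caps the delay at the epoch length. We ask what the barrier does to the iterate.

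Slow examples are over-represented among the updates in flight. While the epoch runs, this backlog changes slowly, since new slow updates replace the ones that finish. At the barrier the whole backlog is written and nothing replaces it. This happens at the end of the epoch, when the iterate has moved away from the snapshot and individual updates can be much larger than the gradient. We prove that the resulting jump can undo the progress of the entire epoch.

Our contributions are as follows.

- We propose ASVRG-cancel, which discards the backlog at the barrier. Its rate depends additively on the *mean* latency, even if latencies are unbounded, example-dependent and different across coordinates.
- We prove that the usual waiting barrier is polynomially slower, whatever step size and epoch length are used. The gap disappears when latencies are independent of the examples.
- We determine the rate in Fang and Lin's model of arbitrary inconsistent reads. Under our output criterion, their threshold $n^{1/3}$ is sharp in that model.

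## Related Work

### Asynchronous Parallel Algorithms

We use the perturbed iterates of Mania et al. (2017) and number updates by their reads, following Leblond, Pedregosa, and Lacoste-Julien (2018). Cancellation of noise under sample-independent delays underlies the sharp SGD bounds of Arjevani, Shamir, and Srebro (2020) and Stich and Karimireddy (2020). Alistarh, De Sa, and Konstantinov (2018) show that adversarial delays slow SGD down.

Stragglers are commonly dropped to save wall-clock time (Chen et al. 2016; Dutta et al. 2018). Dahan et al. (2026) point out that discarding stale gradients biases training when delays depend on the data, and they design methods that keep those gradients. At the SVRG barrier we find the opposite effect: data dependence is what makes discarding better. We know of no earlier separation between the two barriers in gradient complexity.

### VR Methods

Nonconvex asynchronous SVRG is also analysed by Huo and Huang (2016) and Zhao, Zhang, and Li (2017), who give upper bounds of order $1/\epsilon$.

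Jiang, Yu, and Li (2026) study a different method, in which a server maintains a recursive gradient estimator and issues one task per round. Their finite-sum factor is $\sqrt n+\min\{\tau_{\max},n\}$, where $\tau_{\max}$ is the maximum delay. They drop old corrections at a refresh, where the exact gradient makes them obsolete. Their bound is smaller than ours when all delays are short. It is larger when a few examples are very slow. For instance, if an $n^{-1/3}$ fraction of the examples has latency $n$, their stated factor is of order $n$ and that of ASVRG-cancel is $O(n^{2/3})$.

**Table 1.** The factor multiplying $L\Delta/\epsilon$ for ASVRG, for $1\le\tau\le n$. Schedules are defined in the next section.

| Schedule | Barrier | Factor | Linear speedup up to |
|---|---|---|---|
| Bounded (Fang and Lin 2017) | wait | $O(n^{2/3}\tau^{1/3})$; $O(n^{2/3})$ if $\tau\le n^{1/3}$ | at least $n^{1/3}$ |
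| Bounded (this paper) | either | $\Theta(n^{2/3}+\sqrt{n\tau})$ | $n^{1/3}$ |
| Stationary (this paper) | wait | $\Theta(n^{2/3}+n^{1/3}\tau^{2/3})$ | $n^{1/2}$ |
| Stationary (this paper) | cancel | $\Theta(n^{2/3}+\tau)$ | $n^{2/3}$ |
| Blind (this paper) | either | $\Theta(n^{2/3}+\tau)$ | $n^{2/3}$ |

## Our Algorithms

### ASVRG-wait and ASVRG-cancel

Both algorithms run $S$ epochs of length $m$ with step size $\gamma$. We omit the epoch superscript $s$ when possible. An epoch starts at a snapshot $x_0$ and computes $\nabla f(x_0)$. Put

$$V_i(x)=\nabla f_i(x)-\nabla f_i(x_0)+\nabla f(x_0).$$

For $k=0,\dots,m-1$, task $k$ reads a vector $y_k$, draws $i_k$, and computes $v_k=V_{i_k}(y_k)$. The index $i_k$ is uniform and independent of the history $\mathcal F_k$, which includes that read. The iterates satisfy

$$x_{k+1}=x_k-\gamma v_k,\qquad y_k=x_k+\gamma Q_k,\qquad Q_k=\sum_{l<k}D_{k,l}v_l.\tag{2}$$

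The diagonal $0/1$ matrix $D_{k,l}$ marks the coordinates of update $l$ that read $k$ misses. We call $Q_k$ the *backlog*, and we define $y_m$ by the same formula. The algorithms differ in one line.

- **ASVRG-wait** sets $x_0^{s+1}=x_m^s$. This is Fang and Lin's algorithm.
- **ASVRG-cancel** sets $x_0^{s+1}=y_m^s$. It takes one more ordinary read and starts the next epoch from that vector in a fresh buffer.

In both cases an epoch is charged $n+2m$ IFO calls. The output is a uniformly chosen read $y_k^s$ with $k<m$. We use reads because the intermediate vectors $x_k$ need never exist in memory.

### Schedules

Fix an integer $1\le\tau\le n$. We consider three classes.

**Bounded.** The matrices $D_{k,l}$ are $\mathcal F_k$-measurable and vanish for $k-l>\tau$. They are otherwise arbitrary. This is the mask model of Fang and Lin's ASVRG-wild.

**Stationary.** Task $l$ draws $\omega_l=(i_l,D_1,D_2,\dots)$ from a fixed law, independently of $\mathcal F_l$, and $D_{k,l}=D_{k-l}(\omega_l)$. The draw $\omega_l$ is included in $\mathcal F_{l+1}$. The masks may depend on the example in any way, subject to

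$$p_j=\mathbb P(D_j\ne0),\qquad\sum_{j\ge1}p_j\le\tau.$$

We say that a task has *latency* $\ell$ if $D_j=I$ for $j\le\ell$ and $D_j=0$ afterwards. For such tasks, $\sum_jp_j$ is the mean latency. This class describes tasks launched at a steady pace, with on average at most $\tau$ in flight.

**Blind.** The schedule is stationary, and the masks are independent of the example.

## Convergence Analysis

We first bound the backlog in Lemma 1, then derive upper bounds, and finally show that they are tight. All proofs are in the Supplementary Material below.

Write $\|Z\|_*=(\mathbb E\|Z\|^2)^{1/2}$. Let $m=Mh$ with positive integers $M,h$, and divide an epoch into blocks $I_b=\{bh,\dots,(b+1)h\}$ for $0\le b<M$. Define

$$g_b=\|\nabla f(y_{bh})\|_*,\qquad a_b=\max_{k,k'\in I_b}\|y_{k'}-y_k\|_*,\qquad q_b=\max_{k,k'\in I_b}\|Q_{k'}-Q_k\|_*.$$

Let $G$, $A$ and $q$ be the Euclidean norms of these three sequences, and put $\Gamma=G+LA$.

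**Lemma 1.** *The following bounds hold for $0\le k\le m$.*

*(a) For bounded or stationary schedules, $\|Q_k\|_*\le2\tau\sqrt M\,\Gamma$, and hence $q\le4\tau M\Gamma$.*

*(b) For stationary schedules, $q\le2(\tau+M\sqrt\tau)\Gamma$.*

*(c) For blind schedules, $\|Q_k\|_*\le(\tau+\sqrt{\tau M})\Gamma$.*

Part (b) is the main estimate. A stationary backlog may be large and biased, but it varies little. Progress within an epoch depends only on this variation, whereas the jump at a waiting barrier depends on the size of the backlog.

**Theorem 1.** *Let $\theta=1/100$, $m=Mh$ and $\gamma=\theta/(Lh)$, where $\tau\le\theta h$ and $M\le\theta\sqrt h$. Assume one of the following:*

*(i) the schedule is stationary and the barrier cancels, or the schedule is blind;*

*(ii) the schedule is stationary and $\tau\sqrt M\le\theta h$;*

*(iii) the schedule is bounded and $\tau M\le\theta h$.*

*Then*

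$$\frac1{Sm}\sum_{s<S}\sum_{k<m}\mathbb E\|\nabla f(y_k^s)\|^2\le\frac{2\Delta}{\gamma Sm}.\tag{3}$$

*In case (iii), Eq. (3) also holds with $x_k^s$ in place of $y_k^s$.*

**Corollary 1.** *In the three cases, respectively, let*

$$r=n^{2/3}+\tau,\qquad r=n^{2/3}+n^{1/3}\tau^{2/3},\qquad r=n^{2/3}+\sqrt{n\tau}.\tag{4}$$

*Take $h=\lceil Cr\rceil$ and $M=\lceil n/h\rceil$, with $C$ a sufficiently large absolute constant. Then $O(n+rL\Delta/\epsilon)$ IFO calls suffice.*

The last sentence of Theorem 1 covers the criterion used by Fang and Lin. For $\tau\ge n^{1/3}$, it improves their bound by a factor of order $(n/\tau)^{1/6}$.

The next result shows what happens to ASVRG-wait when the extra condition in (ii) is violated by a large enough factor. It concerns every read, so a better choice of output among the reads cannot help.

**Theorem 2.** *Let $n$ be even, $\alpha=10^{-3}$, $0<\lambda\le L/4$ and $\beta=\gamma\lambda$. Suppose that*

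$$\beta\tau\le\alpha,\qquad\beta^3\tau^2m\ge288.\tag{5}$$

*Give half of the examples latency $\tau$ and the others latency $0$. There is an instance of (1) in $\mathbb R^2$ on which, with probability at least $1-6Sm\exp(-\alpha^2\beta\tau^2/288)$, ASVRG-wait satisfies*

$$\|\nabla f(y_k^s)\|^2\ge\frac{\Delta}{8\gamma m}\qquad\text{for all }s<S,\ k\le m.$$

This schedule involves no adversary and no partial writes. It can be executed by $\tau+1$ threads, with or without locks.

**Corollary 2.** *Let $n$ be large and even, and let $C'\sqrt n\le\tau\le n^{2/3}$ for a sufficiently large absolute constant $C'$. Use the parameters of Corollary 1 for case (i). There are an instance and a stationary schedule on which ASVRG-cancel satisfies Eq. (3) for every $S$, while with probability at least $1/2$ every read of ASVRG-wait has squared gradient at least $\Delta/(8\gamma m)$ for $\exp(\Omega(n^{1/3}))$ epochs.*

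Finally, retuning cannot close the gap. Fix $n$, $\tau$, $L$, a class of schedules and a barrier. Define

$$R(\gamma,m)=\sup\ \frac{S(n+m)}{L\Delta}\cdot\frac1{Sm}\sum_{s<S}\sum_{k<m}\mathbb E\|\nabla f(y_k^s)\|^2.$$

The supremum is over all $S\ge1$, all schedules in the class, and all instances and starting points with $0<\Delta<\infty$. Up to a factor of two, $R$ is the best constant in a guarantee of the form $RL\Delta/(\text{IFO calls})$.

**Theorem 3.** *For even $n$ and $1\le\tau\le n$, the value $\inf_{\gamma>0,\,m\ge1}R(\gamma,m)$ has the order given in each of the last four rows of Table 1. The implied constants are absolute.*

The term $n^{2/3}$ concerns serial SVRG, and we prove it only to make the statement complete. Our contribution is the dependence on $\tau$ and on the barrier.

## Conclusion

When latency depends on the example, waiting at the end of an SVRG epoch adds a biased backlog to the iterate. Discarding that backlog recovers the rate of sample-independent delays.

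These are worst-case results for ASVRG with a constant step size. We have not optimized the constants or run experiments. A fixed pool of always-busy threads produces dependent latencies, so with bounded delays it is covered only by case (iii) of Theorem 1. Whether the stationary rates extend to such pools remains open.

## Supplementary Material

### Proof of Lemma 1

Iterates are bounded over any fixed number of steps, so all moments below are finite. Put $U_l=\|\nabla f(x_0)\|+L\|y_l-x_0\|$. Then $\|V_i(y_l)\|\le U_l$ for every $i$. Since $y_0=x_0$,

$$\|U_l\|_*\le g_0+L\sum_ba_b\le\sqrt M\,\Gamma,\qquad\|\nabla f(y_l)\|_*\le\Gamma.\tag{6}$$

For a bounded schedule, $Q_k$ has at most $\tau$ terms, and (a) follows.

For a stationary schedule, define $B_j(x)=\mathbb E_\omega[D_jV_i(x)]$ with the snapshot held fixed. This map is $p_jL$-Lipschitz, and $\|B_j(x_0)\|\le p_j\|\nabla f(x_0)\|$. Write $Q_k=W_k+N_k$, where

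$$W_k=\sum_{j=1}^kB_j(y_{k-j}),\qquad N_k=\sum_{l<k}\big(D_{k-l}(\omega_l)v_l-B_{k-l}(y_l)\big).$$

For fixed $k$, the terms of $N_k$ are martingale differences in $l$, with conditional second moments at most $p_{k-l}U_l^2$. Hence

$$\|N_k\|_*\le\sqrt{\tau M}\,\Gamma.\tag{7}$$

Also $\|B_j(y_l)\|\le p_jU_l$, so $\|W_k\|_*\le\tau\sqrt M\,\Gamma$. Since $\tau\ge1$, this proves (a).

For a blind schedule, $B_j(x)=\mathbb E[D_j]\nabla f(x)$. Thus $\|W_k\|_*\le\tau\Gamma$ by Eq. (6), which proves (c).

For (b), set $y_l=x_0$ for $l<0$ and $a_b=0$ for $b<0$. If $k<k'$ lie in $I_b$, then

$$W_{k'}-W_k=\sum_{j=1}^{k'}\big(B_j(y_{k'-j})-B_j(y_{k-j})\big)+\sum_{j=k+1}^{k'}B_j(x_0).$$

With $t_j=\lfloor j/h\rfloor$, both $k-j$ and $k'-j$ lie in $I_{b-t_j-1}\cup I_{b-t_j}$. These two blocks share an endpoint. Together with Eq. (7), this gives

$$q_b\le L\sum_{j\ge1}p_j(a_{b-t_j}+a_{b-t_j-1})+g_0\sum_{bh<j\le(b+1)h}p_j+2\sqrt{\tau M}\,\Gamma.$$

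Take Euclidean norms over $b$. Every shifted copy of $(a_b)$ has norm at most $A$, so

$$q\le2\tau LA+\tau G+2M\sqrt\tau\,\Gamma\le2(\tau+M\sqrt\tau)\Gamma.\qquad\blacksquare$$

### Proof of Theorem 1 and Corollary 1

**Each block is an approximate gradient step.** In all three cases $q\le4\theta h\Gamma$. For bounded schedules this is Lemma 1(a). For stationary schedules it follows from Lemma 1(b), because $\tau\le\theta h$ and $M\sqrt\tau\le\theta h$.

For $k<k'$ in $I_b$, Eq. (2) gives

$$y_{k'}-y_k=-\gamma(k'-k)\nabla f(y_{bh})+\gamma h\rho_{k,k'},\tag{8}$$

where

$$h\rho_{k,k'}=\sum_{l=k}^{k'-1}\big(\nabla f(y_{bh})-\nabla f(y_l)\big)+\sum_{l=k}^{k'-1}\big(\nabla f(y_l)-v_l\big)+Q_{k'}-Q_k.$$

The second sum consists of martingale differences. By Eq. (6),

$$\|\rho_{k,k'}\|_*\le e_b:=La_b+\sqrt{M/h}\,\Gamma+q_b/h.$$

Let $Z=(\sum_be_b^2)^{1/2}$. Since $M\le\theta\sqrt h$, we have $Z\le LA+5\theta\Gamma$. Eq. (8) also gives $La_b\le\theta(g_b+e_b)$, so

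$$LA\le\theta(G+Z)\le\theta(1+5\theta)\Gamma.$$

Substituting $\theta=1/100$ yields

$$LA\le0.02G,\qquad\Gamma\le1.02G,\qquad Z\le0.08G.$$

**Descent before the barrier.** Apply smoothness to Eq. (8) at the endpoints of each block, and sum over blocks:

$$\mathbb Ef(y_m)-\mathbb Ef(x_0)\le-\gamma hG^2+\gamma hGZ+\tfrac L2A^2\le-0.9\gamma hG^2.$$

**The barrier.** Cancelling makes $y_m$ the next snapshot. Whenever the theorem allows waiting, we have $\|Q_m\|_*\le2\theta h\Gamma\le0.03hG$. This follows from Lemma 1(c) for blind schedules and from Lemma 1(a) in cases (ii) and (iii). Since $x_m=y_m-\gamma Q_m$,

$$\mathbb Ef(x_m)-\mathbb Ef(y_m)\le\gamma\Gamma\|Q_m\|_*+\tfrac L2\gamma^2\|Q_m\|_*^2\le0.04\gamma hG^2.$$

Every epoch therefore decreases $\mathbb Ef$ by at least $0.86\gamma hG^2$. On the other hand,

$$\sum_{k<m}\mathbb E\|\nabla f(y_k)\|^2\le h\sum_b(g_b+La_b)^2\le h\Gamma^2\le1.05hG^2.$$

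Summing over epochs proves Eq. (3).

In case (iii), Lemma 1(a) gives $\|\nabla f(x_k)-\nabla f(y_k)\|_*\le2\theta^2\Gamma/\sqrt M$. The corresponding sum for $x_k$ is then at most $h(1+2\theta^2)^2\Gamma^2\le1.05hG^2$, which proves the last claim.

For Corollary 1, the inequality $M\le1+n/h$ shows that the relevant hypotheses hold when $C$ is large. Also $r\le2n$, so $n\le m=O(n)$. Take $S=\lceil2\Delta/(\gamma m\epsilon)\rceil$. $\blacksquare$

### Proof of Theorem 2 and Corollary 2

**The instance.** Define positive numbers $\mu,\delta,\kappa$ by

$$\gamma\mu=1-2^{-1/m},\qquad\delta^2=8\mu/\lambda,\qquad\kappa=6\delta/(\gamma\tau).$$

Then $1/(2m)\le\gamma\mu\le1/m$, and Eq. (5) implies

$$6\delta\le\beta\tau\le\alpha,\qquad\kappa\le\lambda,\qquad\mu/\lambda\le\alpha^2,\qquad\gamma\mu\tau\le\alpha^3.\tag{9}$$

Let $\zeta(i)=1$ for slow examples and $\zeta(i)=-1$ for fast ones. Using the Huber function $\phi(t)=\max_{|a|\le1}(at-2\mu a^2)$, put

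$$f(u,w)=\tfrac\mu2u^2+\tfrac\lambda2w^2-\phi(\mu u+\lambda\delta w),\qquad f_i=f+\zeta(i)\kappa uw.$$

The function $f$ is $C^1$ and piecewise quadratic. Its Hessian eigenvalues lie in $[-3\lambda,\lambda]$, because $(\mu^2+\lambda^2\delta^2)/(4\mu)\le3\lambda$. Each $f_i$ is therefore $4\lambda$-smooth, and hence $L$-smooth. Each $f_i$ is also even.

Minimizing first over $(u,w)$ and then over $a$ gives $\inf f=-5\mu/2$. On the box

$$\mathcal B=\{|u|\le1/2,\ |w/\delta-1|\le1/4\},$$

we have $\mu u+\lambda\delta w\ge4\mu$, and so

$$f-\inf f=\tfrac\mu2(u-1)^2+\tfrac\lambda2(w-\delta)^2.$$

Start at $(-1/3,\delta)$, where $\Delta=8\mu/9$. Throughout $\mathcal B\cup(-\mathcal B)$,

$$\|\nabla f\|^2\ge\mu^2/4\ge\Delta/(8\gamma m).$$

Let $\mathcal A=\{|u+1/3|\le4\alpha,\ |w/\delta-1|\le1/10\}$. We prove the following claim.

> If $x_0\in\mathcal A$, then with probability at least $1-6m\exp(-\alpha^2\beta\tau^2/288)$, all of $y_0,\dots,y_m$ lie in $\mathcal B$ and $x_m\in-\mathcal A$.

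By evenness, the same claim holds with all sets negated. A union bound over epochs then proves the theorem.

**The recursions.** Write $y_k=(u_k,w_k)$ and $\zeta_k=\zeta(i_k)$. Define

$$d_k=\big(1-(1-\gamma\mu)^k\big)(1-u_0),\qquad e_k=u_k-u_0-d_k,\qquad z_k=w_k/\delta-1.$$

Thus $d_k$ is the displacement that exact gradient descent would make in $u$. It satisfies

$$0\le d_k\le0.7,\qquad0\le d_{k+1}-d_k\le2\gamma\mu,\qquad|d_m-2/3|\le2\alpha.$$

Call $k$ *good* if $|e_k|\le\alpha$ and $|z_k|\le1/4$. The index $0$ is good. At a good index, $y_k\in\mathcal B$, $|u_k-u_0|\le1$, $|z_k-z_0|\le1/2$, and

$$v_k=\big(\mu(u_k-1)+\zeta_k\kappa\delta(z_k-z_0),\ \ \lambda\delta z_k+\zeta_k\kappa(u_k-u_0)\big).$$

Put $P_k=\gamma Q_k^u$ and $P'_k=\gamma Q_k^w/\delta-3d_k$, where superscripts denote coordinates. Both vanish at $k=0$. At a good index, Eq. (2) becomes

$$e_{k+1}=(1-\gamma\mu)e_k-\tfrac{6\delta^2}\tau\zeta_k(z_k-z_0)+P_{k+1}-P_k,\tag{10}$$

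$$z_{k+1}=(1-\beta)z_k-\tfrac6\tau\zeta_k(u_k-u_0)+3(d_{k+1}-d_k)+P'_{k+1}-P'_k.\tag{11}$$

**Concentration.** Let $\chi_l$ be the indicator that $l$ is good, which is $\mathcal F_l$-measurable. For fixed $k$, consider the martingale sums

$$\frac{6\delta^2}\tau\sum_{l<k}(1-\gamma\mu)^{k-1-l}\chi_l\zeta_l(z_l-z_0),\qquad\frac6\tau\sum_{l<k}(1-\beta)^{k-1-l}\chi_l\zeta_l(u_l-u_0).$$

Their squared increment bounds sum to at most $9\delta^4m/\tau^2$ and $36/(\beta\tau^2)$, respectively. The first quantity is at most the second, because $\delta^2m\le8/\beta$ and $\delta^2\le1/2$. By Azuma's inequality, each sum exceeds $\alpha/2$ in absolute value with probability at most $2\exp(-\alpha^2\beta\tau^2/288)$.

Let $J_k$ be the set of slow tasks $l\ge0$ with $k-\tau\le l<k$. For $k\ge\tau$, Hoeffding's inequality gives $\big||J_k|-\tau/2\big|\le\alpha\tau$ except with probability at most $2e^{-2\alpha^2\tau}$.

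Since $\tau\ge\beta\tau^2$, all these estimates hold for $1\le k\le m$ with the probability stated in the claim. We work on this event.

**The reads stay in one valley.** Suppose all indices below $k$ are good. Since $Q_k=\sum_{l\in J_k}v_l$, Eq. (9) gives

$$|P_k|\le2\gamma\mu\tau+3\delta^2\le\alpha^2.$$

Moreover,

$$P'_k=\sum_{l\in J_k}\Big(\beta z_l+\frac6\tau(e_l+d_l-d_k)\Big)+\Big(\frac{6|J_k|}\tau-3\Big)d_k.$$

The sum has absolute value at most $\alpha/4+6\alpha+12\alpha^3$. The last term has absolute value at most $6\alpha$. For $k\ge\tau$ this follows from the estimate on $|J_k|$, and for $k<\tau$ it follows from $d_k\le2\alpha^3$. Hence $|P'_k|\le13\alpha$. Both bounds also hold at all earlier indices.

For $0<a\le1$ and any sequence with $P_0=0$, summation by parts gives

$$\Big|\sum_{l<k}(1-a)^{k-1-l}(P_{l+1}-P_l)\Big|\le2\max_{l\le k}|P_l|.$$

Unrolling Eqs. (10) and (11) now yields

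$$|e_k|\le\alpha/2+2\alpha^2\le\alpha,$$

$$|z_k|\le\frac{(1-\beta)^k}{10}+\frac\alpha2+\frac{6\mu}\lambda+26\alpha\le\frac{(1-\beta)^k}{10}+27\alpha<\frac14.$$

So $k$ is good. By induction, all of $y_0,\dots,y_m$ lie in $\mathcal B$.

**The barrier moves the iterate to the other valley.** We have $x_m=y_m-\gamma Q_m$ and $u_0+d_m=(1+u_0)/2$. Therefore

$$|x_m^u-1/3|\le2\alpha+|e_m|+|P_m|\le4\alpha,$$

$$|x_m^w/\delta+1|=|2-3d_m+z_m-P'_m|\le46\alpha+\frac{(1-\beta)^m}{10}\le\frac1{10}.$$

The last step uses $\beta m\ge288/\alpha^2$. Thus $x_m\in-\mathcal A$, which proves the claim and the theorem.

For Corollary 2, take $\lambda=L/4$. Then $\beta=\theta/(4h)=\Theta(n^{-2/3})$, $m=\Theta(n)$ and $\beta\tau\le\theta^2/4\le\alpha$. Also $\beta^3\tau^2m=\Theta(\tau^2/n)\ge288$ for large $C'$, and $\beta\tau^2=\Omega(n^{1/3})$. Apply Theorems 1 and 2. $\blacksquare$

### Proof of Theorem 3

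The upper bounds follow from Eq. (3) with the parameters of Corollary 1. For the lower bounds, fix $\gamma$ and $m$, and write $\eta=\gamma L$ and $R=R(\gamma,m)$. The symbol $\gtrsim$ hides positive absolute constants. Every rate in Eq. (4) is at most $2n$, so any case with $R\gtrsim n$ is settled. Steps 1–4 use $S=1$ and hence apply to both barriers.

**Step 1: small steps.** Take $f_i(x)=\mu x^2/2$ with $\mu=\min\{L,1/(2\gamma m)\}$, start at $1$, and use no delays. All reads are at least $1/2$, so

$$R\ge(n+m)\min\Big\{\frac12,\frac1{4\eta m}\Big\}.\tag{12}$$

**Step 2: large steps.** We show that $\eta\tau\ge2$ implies $R\gtrsim n$.

If $\eta>2$, take $f_i(x)=Lx^2/2$ and $x_0=1$, with no delays. Then $|y_k|\ge1$ and $R\ge2n$.

Otherwise give every task latency $\ell=\lceil2/\eta\rceil\le\tau$. This schedule belongs to all three classes. Put $\nu=2\sin(\pi/(4\ell+2))$, the stability threshold of Levin and May (1976). Since $2/(2\ell+1)\le\nu\le\pi/(2\ell+1)$, we have $\eta/5\le\nu\le\eta$ and $\nu(\ell+1)\le3$.

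Take $f_i(x)=\nu x^2/(2\gamma)$ and $x_0=1$. Then $y_{k+1}=y_k-\nu y_{k-\ell}$, where in this step terms with negative indices are zero. For every $K<m$,

$$(1-z+\nu z^{\ell+1})\sum_{k=0}^Ky_kz^k=1-y_Kz^{K+1}+\nu\sum_{j=K-\ell}^Ky_jz^{j+\ell+1}.$$

The left side vanishes at $z=e^{\mathrm i\pi/(2\ell+1)}$. Hence $1\le|y_K|+\nu\sum_{j=K-\ell}^K|y_j|$. Averaging over $K$ shows that the mean of $|y_k|$ is at least $1/4$. It follows that $R\ge(n+m)\nu/(8\eta)\ge n/40$.

From now on assume $\eta\tau<2$. Set $\lambda=\alpha L/2$ and $\beta=\gamma\lambda$, so that $\beta\tau\le\alpha$. If $\beta m<100$, Eq. (12) gives $R\gtrsim n$. We may therefore assume $\beta m\ge100$, and Eq. (12) becomes

$$R\gtrsim\frac{n+m}{\beta m}\ge\frac1\beta\ge\tau.\tag{13}$$

**Step 3: the serial term.** Split the examples equally between the signs $\zeta(i)=\pm1$. With $\mu=1/(\gamma m)\le\lambda$, take

$$f_i(u,w)=\tfrac\mu2(u-1)^2+\tfrac\lambda2w^2+\zeta(i)\lambda uw,\qquad x_0=(0,0).$$

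These functions are $L$-smooth, and $\Delta=\mu/2$. Writing $y_k=(u_k,w_k)$, we have

$$R\gtrsim(n+m)\beta m\cdot\frac1m\sum_{k<m}\mathbb Ew_k^2.\tag{14}$$

Whenever the $u$ coordinate is not delayed, $\mathbb Eu_k=1-(1-1/m)^k$. This lies in $[1/3,1]$ for $k\ge m/2$.

Without delays, $w_{k+1}=(1-\beta)w_k-\beta\zeta_ku_k$. For $k\ge m/2$, this gives

$$\mathbb Ew_{k+1}^2\ge(1-2\beta)\mathbb Ew_k^2+\beta^2/9.$$

Thus $\mathbb Ew_k^2\ge\beta/36$ for $k\ge\lceil m/2\rceil+1/\beta$, a range containing at least $m/3$ reads. By Eq. (14), $R\gtrsim(n+m)\beta^2m$. Multiplying by the square of the first bound in Eq. (13), we obtain

$$R^3\gtrsim(n+m)^3/m\ge(n+m)^2.\tag{15}$$

Eqs. (13) and (15) prove $R\gtrsim n^{2/3}+\tau$ for every class and both barriers.

**Step 4: bounded schedules.** Keep the instance of Step 3, and split the tasks into consecutive windows of length $\tau+1$. In each window, hold back the $w$ coordinate of every update with $\zeta_k=1$ until the first read of the next window. Write everything else immediately. This is a bounded schedule.

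For consecutive reads within a window, $\bar w_k=\mathbb Ew_k$ satisfies

$$\bar w_{k+1}-\bar w_k=\tfrac\beta2(\mathbb Eu_k-\bar w_k).$$

Consider a complete window in the second half of the epoch, and let $H$ be the maximum of $|\bar w_k|$ on it.

- If $H\le1/6$, every increment is at least $\beta/12$. The mean of $\bar w_k^2$ on the window is at least its variance over $k$, which is at least $(\beta/12)^2\tau^2/12$.
- If $H>1/6$, every increment has absolute value at most $3.5\beta H$. Since $\beta\tau\le\alpha$, all values on the window satisfy $|\bar w_k|\ge H/2\ge\beta\tau$.

Such windows contain at least $m/3$ reads. Jensen's inequality and Eq. (14) give $R\gtrsim(n+m)\beta^3\tau^2m$. Multiplying by the cube of the first bound in Eq. (13) yields

$$R^4\gtrsim(n+m)^4\tau^2/m^2\ge n^2\tau^2.$$

**Step 5: stationary schedules with waiting.** It remains to prove $R\gtrsim n^{1/3}\tau^{2/3}$. By Eq. (15), we may assume that $\tau\ge\sqrt n$, that $m\le n^2$, and that $n$ exceeds any fixed constant. By Eq. (13), we may assume $\beta\ge n^{-1/3}\tau^{-2/3}$. Then $\beta\tau^2\ge n^{1/3}$.

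If $\beta^3\tau^2m<288$, Eq. (13) gives

$$R^3\gtrsim(n+m)^3\tau^2/m^2\ge n\tau^2.$$

Otherwise Theorem 2 applies. With $S=n$, its failure probability is at most $6n^3\exp(-\alpha^2n^{1/3}/288)\le1/2$ for large $n$. Therefore

$$R\ge\frac{n(n+m)}{L\Delta}\cdot\frac{\Delta}{16\gamma m}\ge\frac n{16\eta}\ge\frac n{32}.$$

This settles the last case. $\blacksquare$
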